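# Computing a Real Solution of Any Solvable Polynomial System via Randomized Rank-one Moment Matrix Completion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ma and Zhi search for real solutions of polynomial systems by minimizing the nuclear norm of a moment matrix. Their iteration converges, but its limit need not yield a solution. We obtain this missing guarantee after three changes: the system is lifted to a sphere, products of the inequalities are included, and the polynomial basis is randomly perturbed. For every system with a real solution, the relaxation of order $t$ then has a unique minimizer, of rank one, with probability at least $1-Ct^{-c}$. The constants depend on the system. The solution set may be singular, unbounded and of any dimension. With the same probability bound, and for all but finitely many penalty parameters, the iteration converges linearly. Its limit tends to the rank-one matrix as the parameter tends to zero. A plane cubic shows that the unmodified relaxation can fail at every order, and that our failure probability can decay as slowly as a power of $t$.

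**Categories and Subject Descriptors:** I.1.2 [Symbolic and Algebraic Manipulation]: Algorithms; G.1.6 [Numerical Analysis]: Optimization

**General Terms:** algorithms, theory

**Keywords:** moment matrix, nuclear norm, rank-one recovery, singular real variety, random polynomial, fixed point iteration.

## 1. INTRODUCTION

Let $g_1,\dots,g_{s_2}\in\mathbb R[x_1,\dots,x_n]$ be nonconstant. We look for a real solution of the equations

$$g_1(x)=\dots=g_{s_1}(x)=0 \tag{1}$$

that also satisfies

$$g_{s_1+1}(x)\ge0,\ \dots,\ g_{s_2}(x)\ge0. \tag{2}$$

Write $K$ for the set of these solutions. Symbolic critical point methods find a point of $K$ whenever one exists [2]. The numerical approach studied here uses semidefinite programming.

A sequence $y=(y_\alpha)_{|\alpha|\le 2t}$ defines a linear functional by $L(x^\alpha)=y_\alpha$. Put $M_k(gy)=(L(gx^{\alpha+\beta}))_{|\alpha|,|\beta|\le k}$ and $d_j=\lceil\deg g_j/2\rceil$. The moment constraints of order $t$ are

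$$y_0=1,\quad M_t(y)\succeq0,\quad M_{t-d_j}(g_jy)=0\ \ (j\le s_1),\quad M_{t-d_j}(g_jy)\succeq0\ \ (j>s_1). \tag{3}$$

Suppose that, with $\bar d=\max_j d_j$,

$$\operatorname{rank}M_k(y)=\operatorname{rank}M_{k-\bar d}(y)\quad\text{for some }\bar d\le k\le t. \tag{4}$$

Then $y$ agrees up to degree $2k$ with a finitely supported measure on $K$, whose atoms can be extracted [7, 13]. If (1) has finitely many real solutions and $K\neq\emptyset$, then (4) is reached at large orders [15]. See [3] for sparse systems. To encourage low rank, Henrion and Lasserre [13] minimize the trace, which is here the nuclear norm:

$$\min\ \|M_t(y)\|_*\quad\text{subject to (3)}. \tag{5}$$

Ma and Zhi [18] attack (5) by a first-order method. Write the linear conditions on the moment matrix $X$, including its moment structure, as $\mathcal A(X)=b$. Write the localizing inequalities as $\mathcal C_j(X)\succeq0$. Let $Y_+$ be the projection of $Y$ onto the positive semidefinite cone, and let $Y_-=Y-Y_+$. With Frobenius norms and the slack matrices eliminated, their penalized problem and iteration are

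$$\min_{X\succeq0}\ \mu\|X\|_*+\psi(X),\qquad \psi(X)=\tfrac12\|\mathcal A(X)-b\|_2^2+\tfrac12\sum_j\|\mathcal C_j(X)_-\|_F^2, \tag{6}$$

$$X^{k+1}=\big(X^k-\tau\nabla\psi(X^k)-\tau\mu I\big)_+. \tag{7}$$

Put $\ell=\|\mathcal A\|_2^2+\sum_j\|\mathcal C_j\|_2^2$.

**Theorem 1** [18, Theorem 3] *For step sizes $\tau$ in an explicit subinterval of $(1/(2\ell),3/(2\ell))$, iteration (7) converges to a minimizer of (6).*

The minimizer is called unique in [18], but this needs a hypothesis. For $x^2-1=0$ and $t=1$, the off-diagonal entry of $X$ does not enter the objective. More importantly, Theorem 1 gives no information on the rank of the limit. For positive-dimensional systems, [18] offers only experimental evidence that a real solution is found.

The guarantees known to us restrict the system. Trace minimization is exact for uniquely solvable rank-one completion problems [6], and it has been applied to systems from unlabeled sensing that have a unique real solution [16]. The closest general result is due to Nie [21], building on Marshall [19]. It gives finite convergence for a fixed objective under an Archimedean condition, provided a constraint qualification, strict complementarity and second-order sufficiency hold at all minimizers. See also [1, 27]. Random objectives of fixed degree are used in [20], but on a singular set their minimum can lie at a singular point with positive probability. Without regularity, sharp error bounds for a fixed objective were recently obtained in [24, 26]. They concern optimal values and do not give rank one.

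**Main results.** We assume only that $K\ne\emptyset$. We lift the system to a sphere, include the products of the inequalities, and write the moment matrix in a randomly perturbed basis. None of these steps uses information about $K$. With probability at least $1-Ct^{-c}$, the following hold.

- The nuclear norm problem of order $t$ has a unique solution. It has rank one and gives a point of $K$ exactly (Theorem 2).
- For all but finitely many $\mu>0$ and all $\tau\in(0,2/\ell)$, iteration (7) converges linearly to the unique minimizer of (6). This minimizer tends to the rank-one solution as $\mu\to0$ (Theorem 3).

The constants $C,c>0$ depend on the system and are not explicit.

The random objective has degree $2t$, but it is extremely close to a polynomial of degree about $\sqrt t\log t$. It oscillates enough for its minimum to avoid the singular locus, yet slowly enough for order $t$ to certify that minimum.

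**Structure of the paper.** Section 2 defines the relaxation and proves rank-one recovery. Section 3 treats the iteration. Section 4 gives the algorithm and an example showing the limits of the method.

## 2. COMPUTING REAL ROOTS FROM RANK-ONE MATRICES

### 2.1 The relaxation

Let $\Omega$ be the unit sphere in $\mathbb R^{n+1}$, with coordinates $z=(z_0,\dots,z_n)$ and pole $e=(1,0,\dots,0)$. Stereographic projection $\pi(z)=(z_1,\dots,z_n)/(1-z_0)$ maps $\Omega\setminus\{e\}$ bijectively onto $\mathbb R^n$. Define the polynomials

$$\hat g_j(z)=(1-z_0)^{\deg g_j}g_j(\pi(z)),\qquad \hat g_J=\prod_{j\in J}\hat g_j\quad(J\subseteq\{s_1+1,\dots,s_2\}).$$

The *lifted system* consists of the equations $|z|^2-1=0$ and $\hat g_j=0$ for $j\le s_1$, and all inequalities $\hat g_J\ge0$. Its solution set is the compact set $S=\pi^{-1}(K)\cup\{e\}$. We take $t$ at least half the largest degree in this system, and call $L$ *feasible* if it satisfies (3) for this system.

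**Remark 1** *The products can be avoided by first replacing each inequality $g_j\ge0$ with an equation $g_j=\xi_j^2$ in a new variable. The results below also apply to that system.*

Let $m=\binom{n+1+t}{t}$, and let $v(z)\in\mathbb R^m$ have the entries

$$v_\alpha(z)=2^{-t/2}\Big(\frac{t!}{\alpha!\,(t-|\alpha|)!}\Big)^{1/2}z^\alpha,\qquad|\alpha|\le t.$$

Then $v(z)\cdot v(z')=((1+z\cdot z')/2)^t$. Draw a standard Gaussian vector $G$ in the space of symmetric $m\times m$ matrices with the trace inner product, and put

$$W=I+m^{-2}\big(G+(\log t)\,v(e)v(e)^T\big).$$

By Markov's inequality for $\|G\|_F^2$, we have $W\succ0$ with probability at least $1-m^{-2}$. We then write the moment matrix in the basis $W^{1/2}v$ and solve

$$\min\ \|X\|_*\quad\text{subject to}\quad X=W^{1/2}L(vv^T)W^{1/2},\quad L\text{ feasible}. \tag{8}$$

**Theorem 2** *Suppose $K\neq\emptyset$. There are $C,c>0$, depending only on the system, such that the following holds with probability at least $1-Ct^{-c}$. The matrix $W$ is positive definite, and the only optimal functional in (8) is evaluation at a point $u\in S\setminus\{e\}$. In particular, the optimal matrix $X^*$ has rank one and $\pi(u)\in K$.*

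For feasible $L$ and $\deg p\le2t$, the value $L(p)$ depends only on $p|_\Omega$. Since $|v|=1$ on $\Omega$, the objective of (8) equals $1+m^{-2}L(f)$, where

$$f=f_0+(\log t)\,\Gamma(z\cdot e),\qquad f_0=v^TGv,\qquad\Gamma(s)=\Big(\frac{1+s}2\Big)^{2t}. \tag{9}$$

The polynomial $f_0$ is a centered Gaussian field of Kostlan type. Its covariance on $\Omega$ is $\Gamma(z\cdot z')=(1-|z-z'|^2/4)^{2t}$.

In the proof we may assume that $t$ is large. Constants and $o(1)$ terms depend only on the system, and $C,c$ may change from line to line. A quantity is *negligible* if it is $O(t^{-A})$ for every $A$. We write $\|p\|=\max_\Omega|p|$ and integrate over $\Omega$ with the uniform probability measure.

### 2.2 Estimates for feasible functionals

A function on $\Omega$ is *zonal* if it is a polynomial in $z\cdot\zeta$ for some $\zeta\in\Omega$. We start with three standard facts.

**Lemma 1** *Let $r\ge1$.*

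*(a) A polynomial $p$ of degree at most $r$ agrees on $\Omega$ with one of degree at most $r$ whose $j$th derivative has norm at most $2r^j\|p\|$ on the unit ball, for every $j$.*

*(b) A nonnegative zonal function of degree at most $2r$ agrees on $\Omega$ with a sum of squares of degree at most $2r$.*

*(c) Let $\Lambda$ be a linear functional on the polynomial functions of degree at most $2r$ on $\Omega$, nonnegative on squares of polynomials of degree at most $r$. Then $|\Lambda(p)|\le(2r+1)^{n+1}\|p\|\Lambda(1)$.*

**Proof.** (a) On $\Omega$, the even and odd parts of $p$ agree with forms of degree at most $r$ and norm at most $\|p\|$. Kellogg's inequality [14] says that such a form $P$ satisfies $|\nabla P|\le r\|P\|$ on the ball. Apply it repeatedly to directional derivatives.

(b) By the Markov–Lukács theorem, the univariate polynomial equals $P_1(s)^2+(1-s^2)P_2(s)^2$ with $\deg P_1\le r$ and $\deg P_2\le r-1$. On $\Omega$ we have $1-(z\cdot\zeta)^2=|z-(z\cdot\zeta)\zeta|^2$.

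(c) The space has dimension $N\le(2r+1)^{n+1}$, and its reproducing kernel $R(z\cdot\zeta)$ satisfies $|R|\le N$. By (b), $|\Lambda(R(z\cdot\zeta))|\le N\Lambda(1)$. Multiply by $p(\zeta)$ and integrate. □

Let $\mathcal Q_r$ be the cone of sums of terms of degree at most $r$, each of which is a multiple of a lifted equation or a square times some $\hat g_J$. Here $\hat g_\emptyset=1$. Feasible functionals are nonnegative on $\mathcal Q_{2t-1}$.

We use two forms of the Krivine–Stengle Positivstellensatz [22].

- If $q>0$ on $S$, there is $a\in\mathcal Q_r$ with $aq-1\in\mathcal Q_r$. The degree $r$ can be chosen to depend only on the system and on $\deg q$ [17].
- If $h=0$ on $S$, then $-h^{2i}\in\mathcal Q_r$ for some $i,r\geq1$.

Call a functional on the polynomials of degree at most $t$ *admissible* if it is nonnegative on $\mathcal Q_t$. If $L$ is feasible and $\sigma$ agrees on $\Omega$ with a sum of squares of degree less than $t$, then $p\mapsto L(\sigma p)$ is admissible.

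The next lemma is a crude relative of the bounds in [24, 26], with the dependence on the degree that we need. Its proof combines the kernel method of Fang and Fawzi [11] with the Positivstellensatz. Stengle [23] already used Chebyshev polynomials to treat a degenerate constraint.

**Lemma 2** *If $\Lambda$ is admissible and $\deg p\le r$, where $1\le r\le t^{0.8}$, then*

$$\Lambda(p)\ge\big(\min_Sp-Crt^{-0.9}\|p\|\big)\Lambda(1).$$

*In particular, $|\Lambda(p)|\le2\|p\|\Lambda(1)$.*

**Proof.** Let $r_0$ be the Positivstellensatz degree for quadratic $q$. Call $a$ a *certificate* for $(\zeta,\delta)$ if

$$a\in\mathcal Q_{r_0+2},\qquad a\,(|z-\zeta|^2-\delta^2)-1\in\mathcal Q_{r_0+2}.$$

We first show that, for small $\delta$, each $\zeta\in\Omega$ with $\operatorname{dist}(\zeta,S)\ge2\delta$ has a certificate with $\|a\|\le\delta^{-C}$.

For such $\zeta$, choose $a\in\mathcal Q_{r_0}$ with $a(|z-\zeta|^2-3\delta^2)-1\in\mathcal Q_{r_0}$. If $|\zeta'-\zeta|\le\delta/2$, the quadratic

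$$2(|z-\zeta'|^2-\delta^2)-(|z-\zeta|^2-3\delta^2)$$

is nonnegative on $\mathbb R^{n+1}$, and hence is a sum of squares. So $2a$ is a certificate for all these pairs $(\zeta',\delta)$. By compactness, $\sup_\zeta\inf_a\|a\|$ is finite for each $\delta$. It is a semialgebraic function of $\delta$, so it grows at most polynomially as $\delta\to0$ [5, §2.6]. This proves the claim.

Now take $\delta=t^{-0.9}$ and $M=\lfloor t/4\rfloor$, and let $T_M$ be the Chebyshev polynomial. Let $\chi(s)$ be the multiple of $T_M(s+\delta^2/2)^2$ for which $\int\chi(z\cdot\zeta)\,d\zeta=1$. At $s=z\cdot\zeta$, we have $|T_M(s+\delta^2/2)|\le1$ if $|z-\zeta|\ge\delta$, and $T_M(s+\delta^2/2)\ge\cosh(M\delta/2)$ if $|z-\zeta|\le\delta/2$. Hence

$$\chi(z\cdot\zeta)\le\epsilon:=C\delta^{-n}\exp(-M\delta)\qquad\text{when }|z-\zeta|\ge\delta,$$

and $\epsilon$ is negligible.

By the Funk–Hecke formula, the operator $\mathcal Jp(z)=\int\chi(z\cdot\zeta)p(\zeta)\,d\zeta$ preserves the polynomial functions of degree at most $r$. On that space, Lemma 1(a) gives

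$$\|\mathcal J-\mathrm{id}\|\le2r\delta+2\epsilon\le3r\delta\le\tfrac12.$$

Thus $p=\mathcal J\tilde p$ with $\|\tilde p-p\|\le6r\delta\|p\|$. It follows that

$$\Lambda(p)=\int\tilde p\,d\nu,\qquad d\nu(\zeta)=\Lambda(\chi(z\cdot\zeta))\,d\zeta,$$

where $\nu$ is a nonnegative measure of mass $\Lambda(1)$.

Suppose $\operatorname{dist}(\zeta,S)\ge2\delta$, and take a certificate with $\|a\|\le\delta^{-C}$. Then

$$\Lambda(\chi)\le\Lambda\big(a\chi\cdot(|z-\zeta|^2-\delta^2)\big)\le4\epsilon\Lambda(a)\le C\epsilon\delta^{-C}\Lambda(1).$$

The first inequality holds because $\chi$ is a square. The second follows from Lemma 1(b), since $4\epsilon-\chi\cdot(|z-\zeta|^2-\delta^2)$ is zonal and nonnegative. The third is Lemma 1(c) in a fixed degree. All degrees involved are at most $t/2+C$.

So only a negligible fraction of $\nu$ lies at distance $2\delta$ or more from $S$. At the other points, $\tilde p\ge\min_Sp-10r\delta\|p\|$. This proves the first assertion. Apply it to $\pm p$ to get the second. □

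Fix generators $h=(h_1,\dots,h_l)$ of the ideal of all polynomials vanishing on $S$. They are used only in the analysis.

**Lemma 3** *If $L$ is feasible and $\deg q\le t^{0.8}$, then $L(h_jq)=0$ for all $j$.*

**Proof.** For some fixed $i\ge1$ and $r$, we have $-h_j^{2^i}\in\mathcal Q_r$. Hence $L((h_jq)^{2^i})\le0$ for large $t$. Now use $L(P)^2\le L(P^2)$ repeatedly. □

### 2.3 A criterion for rank one

Let $d=\dim S=\dim K$, and let $Z$ be the real Zariski closure of $S$. Define $B\subseteq S$ to consist of the pole, the points at which $Z$ is not nonsingular of dimension $d$, and the points in the closure of $Z\setminus S$.

We use the following facts from [5, §§2.8, 3.3]. The set $B$ is closed and semialgebraic. It has dimension less than $d$ if $d\ge1$, and $B=\{e\}$ if $d=0$. Near any $u\in S\setminus B$, the set $S$ is a smooth $d$-dimensional manifold, whose tangent space at $u$ is the kernel of the Jacobian $h'(u)$. Thus the $(n+1-d)$th largest singular value $\sigma(u)$ of $h'(u)$ is positive on $S\setminus B$.

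Put

$$\kappa=t^{-0.01},\qquad k_t=\lceil\sqrt t\log t\rceil,\qquad\Delta(z,u)=\min(1,\sqrt t\,|z-u|).$$

**Proposition 1** *Let $t$ be large. Let $f$ be any polynomial of degree at most $2t$, and let $u$ minimize $f$ on $S$. Assume the following.*

*(i) $\|f\|\le2\log t$, and $\|f-p_0\|\le t^{-n-6}$ for some $p_0$ of degree at most $k_t$.*

*(ii) $u\notin B$ and $\sigma(u)\ge\kappa$.*

*(iii) $f(z)-f(u)\ge\kappa\Delta(z,u)^2-t^{-2}$ on $S$. If $d\ge1$, also*
$$\liminf_{z\to u,\ z\in S}\frac{f(z)-f(u)}{|z-u|^2}\ge\kappa t.$$

*Then evaluation at $u$ is the only feasible functional that minimizes $L(f)$.*

**Proof.** Let $L$ be feasible, and write $w=z-u$. We show that

$$L(f)-f(u)\ge ct^{-0.11}L(|w|^2). \tag{10}$$

*Step 1: the terms of high degree.* Represent $p_0$ and $f-p_0$ as in Lemma 1(a), and expand the latter to first order at $u$. On $\Omega$ this gives

$$f-f(u)=p+w^TE(z)w.$$

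Here $p(u)=0$ and $\deg p\le k_t$. For $j\le3$, the $j$th derivative of $p$ is at most $t^{j/2+o(1)}$ on the ball. The matrix $E$ has degree at most $2t-2$ and norm at most $4t^{-n-4}$ on the ball.

Write $4w_iw_j=(w_i+w_j)^2-(w_i-w_j)^2$, and apply Lemma 1(c) to the functionals $q\mapsto L((w_i\pm w_j)^2q)$. For every matrix polynomial $E$ of degree at most $2t-2$, we obtain

$$|L(w^TEw)|\le Ct^{n+1}\max_{i,j}\|E_{ij}\|\;L(|w|^2). \tag{11}$$

For our $E$, the right side is at most $t^{-2}L(|w|^2)$.

*Step 2: a cutoff.* Let $D=\lceil t^{0.55}\rceil$ and $\beta=\kappa t/D^2$, so that $\beta\asymp t^{-0.11}$. With $z\cdot u=\cos\theta$, consider the Fejér polynomial

$$\varphi=\frac{1-T_D(z\cdot u)}{D^2(1-z\cdot u)}=\frac1{D^2}\sum_{i,j=1}^D\cos((i-j)\theta).$$

On $\Omega$ it satisfies

$$0\le\varphi\le1,\qquad\varphi D^2|w|^2\le4,\qquad1-\varphi\asymp\min(1,D^2|w|^2).$$

For $D|w|\ge3$, the last estimate follows from the second. For $D|w|\le3$, it follows from the cosine formula, because $1-\cos s\asymp s^2$ for $|s|\le3\pi/2$. Consequently,

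$$\begin{gathered}(1-\varphi^2)(1-\varphi)+\varphi^2D^2|w|^2\ge c(1-\varphi),\\ (1-\varphi^2)+\varphi D^2|w|^2+|w|^2\le C(1-\varphi).\end{gathered} \tag{12}$$

For the first inequality, distinguish the cases $\varphi\le1/2$ and $\varphi>1/2$. All these functions are zonal about $u$. By Lemma 1(b), both inequalities remain true after applying $L$.

*Step 3: away from $u$.* We have $\kappa\Delta^2\ge\beta\min(1,D^2|w|^2)$. So (iii) gives $p-c\beta(1-\varphi)\ge-2t^{-2}$ on $S$. This polynomial has degree at most $D$ and norm at most $t^{o(1)}$. Lemma 2, applied to $q\mapsto L((1-\varphi^2)q)$, yields

$$L((1-\varphi^2)p)\ge c\beta L\big((1-\varphi^2)(1-\varphi)\big)-t^{-0.34}L(1-\varphi^2). \tag{13}$$

*Step 4: near $u$.* Since $u$ is a minimizer, $\nabla p(u)$ is normal to $S$. By (ii), $\nabla p(u)=h'(u)^T\lambda$ with $|\lambda|\le t^{0.51+o(1)}$. The polynomial

$$P=p-\lambda\cdot h+t^{1.1}|h|^2$$

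vanishes at $u$ together with its gradient. Hence

$$P=w^TH(z)w,\qquad H(z)=\int_0^1(1-s)\nabla^2P(u+sw)\,ds.$$

The matrix $\frac12\nabla^2(p-\lambda\cdot h)(u)$ has norm at most $t^{1+o(1)}$. By (iii), it is at least $3\kappa t/4$ on the tangent space. The last term of $P$ adds $t^{1.1}h'(u)^Th'(u)$. This matrix vanishes on the tangent space and is at least $t^{1.08}$ on the normal space. For tangent $\xi$ and normal $\xi'$ we therefore have

$$(\xi+\xi')^TH(u)(\xi+\xi')\ge\tfrac34t^{0.99}|\xi|^2-t^{1+o(1)}|\xi||\xi'|+\tfrac12t^{1.08}|\xi'|^2.$$

It follows that $H(u)\succeq(\kappa t/2)I$.

The third derivative of $P$ is at most $t^{3/2+o(1)}$ on the ball, and $\varphi|w|\le2/D$ on $\Omega$. So the entries of $\varphi\cdot(H(z)-H(u))$ have norm at most $t^{3/2+o(1)}/D$. Their degree is at most $D+k_t$. The second assertion of Lemma 2, applied to $q\mapsto L(\varphi\,(w_i\pm w_j)^2q)$, gives

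$$\big|L\big(\varphi^2w^T(H(z)-H(u))w\big)\big|\le t^{3/2+o(1)}D^{-1}L(\varphi|w|^2).$$

Lemma 3 gives $L(\varphi^2p)=L(\varphi^2P)$. Since $t^{3/2}D^{-3}\le t^{-0.15}$, we conclude that

$$L(\varphi^2p)\ge\tfrac\beta2L(\varphi^2D^2|w|^2)-t^{-0.14}L(\varphi D^2|w|^2). \tag{14}$$

*Step 5: conclusion.* Add (13) and (14), and use (11) and (12). The result is

$$L(f)-f(u)\ge(c\beta-Ct^{-0.14})L(1-\varphi).$$

One more use of (12) gives (10).

Evaluation at $u$ is feasible, so every optimal $L$ has $L(|w|^2)=0$. By Cauchy–Schwarz, $L(w_i)=0$ for all $i$. Expanding any $q$ of degree at most $2t$ to first order at $u$ and using (11), we get $L(q)=q(u)$. □

### 2.4 The random objective

**Proof of Theorem 2.** We show that, outside an event of probability $O(t^{-c})$, the polynomial (9) satisfies (i)–(iii) at each of its minimizers on $S$. Proposition 1 then gives the theorem, because $e\in B$.

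*Condition (i).* By Lemma 1(a), $\|f_0\|$ is at most twice the maximum of $|f_0|$ over a $1/(8t)$-net of $\Omega$. There is such a net with $O(t^n)$ points. Hence

$$\mathbb E\|f_0\|\le C\sqrt{\log t}, \tag{15}$$

and the probability that $\|f_0\|>\log t$ is negligible.

Next,

$$\Gamma(\cos\theta)=2^{-4t}\sum_{|j|\le2t}\binom{4t}{2t+j}\cos j\theta.$$

By Hoeffding's inequality, $\Gamma$ is within $\epsilon'=2\exp(-k_t^2/(2t))$ of a polynomial of degree at most $k_t$ on $[-1,1]$. The number $\epsilon'$ is negligible. This deals with the deterministic term of $f$.

If $Y$ is a spherical harmonic of degree greater than $k_t$ with $\int Y^2=1$, the same approximation gives

$$\mathbb E\Big(\int f_0Y\Big)^2=\iint\Gamma(z\cdot z')Y(z)Y(z')\,dz\,dz'\le\epsilon'.$$

The polynomial functions of degree at most $2t$ form a space of dimension $N\le(2t+1)^{n+1}$, on which $\|q\|^2\le N\int q^2$. Let $\Pi$ be the orthogonal projection onto degree at most $k_t$. Then $\mathbb E\|f_0-\Pi f_0\|^2\le N^2\epsilon'$. So (i) fails with negligible probability.

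By Lemma 1(a), condition (i) implies

$$|f(z)-f(z')|\le1\qquad\text{for }z,z'\in\Omega\text{ with }|z-z'|\le r_t:=t^{-1/2}\log^{-3}t. \tag{16}$$

*Condition (ii).* If $d=0$, then $\sigma$ is bounded below on the finite set $S\setminus\{e\}$. Fix a point $z'$ of this set. The pole can be a minimizer only if $f_0(z')-f_0(e)\ge\log t-1$, which has negligible probability.

Let $d\ge1$, and let $B_t\subseteq S$ be the set of points violating (ii). The continuous semialgebraic function $\min(\sigma,\operatorname{dist}(\cdot,B))$ vanishes on $S$ exactly at $B$. By the Łojasiewicz inequality [5, §2.6], $B_t$ lies within distance $t^{-\eta}$ of $B$ for some fixed $\eta\in(0,1/2)$.

We use the covering bound of [25, Chapter 5]. For a fixed semialgebraic set of dimension $j$, its intersection with any ball of radius $R$ is covered by $C(R/r)^j$ balls of radius $r\le R$. Apply this to $B$ at scale $t^{-\eta}$, and then to $S$ inside each doubled ball. We obtain an $r_t$-net of $B_t$ of size at most

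$$Ct^{\eta(d-1)}(t^{-\eta}/r_t)^d=t^{d/2-\eta+o(1)}.$$

Since $f\ge f_0$, a Gaussian union bound and (16) show that

$$\inf_{B_t}f\ge-\sqrt{(d-\eta)\log t}-1 \tag{17}$$

outside an event of probability at most $t^{-\eta/2+o(1)}$.

On the other hand, a fixed compact $d$-dimensional piece of $S\setminus B$ contains $t^{d/2-o(1)}$ *test points* at mutual distances at least $t^{-1/2}\log t$. The values of $f_0$ at these points have correlations at most $\gamma=\exp(-\frac12\log^2t)$.

Put $a=\sqrt{(d-\eta/2)\log t}$. By Slepian's inequality, the probability that all these values exceed $-a$ is at most the corresponding probability for the variables $\sqrt{1-\gamma}\,\xi_i+\sqrt\gamma\,\xi_0$, with independent standard Gaussians $\xi_i$. The latter is at most

$$\mathbb P(\sqrt\gamma\,\xi_0>1)+\exp(-t^{\eta/4-o(1)}),$$

which is negligible. At the test points $f-f_0\le1$. So, apart from this event, $\min_Sf\le-a+1$. For large $t$ this is below the bound in (17), and hence no minimizer lies in $B_t$.

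*Condition (iii).* We perturb the field by an independent copy, a standard device in the study of Gaussian extrema (see [8]). For $0<r\le1$, let $A_r$ be the event that some minimizer $u$ and some $z\in S$ satisfy

$$\Delta(z,u)\ge r,\qquad f(z)-f(u)\le4\kappa r^2.$$

Let $f_1$ be an independent copy of $f_0$. Put $\varepsilon=\kappa r$ and

$$\Theta(f)=\mathbb E_{f_1}\big[\min_Sf-\min_S(f+\varepsilon f_1)\big].$$

Evaluating at a minimizer of $f$ shows that $\Theta\ge0$. Since $f_0+\varepsilon f_1$ has the law of $\sqrt{1+\varepsilon^2}\,f_0$, we have

$$\mathbb E\,\Theta(f)\le\tfrac12\varepsilon^2\,\mathbb E\|f_0\|.$$

On $A_r$, the centered Gaussian variable $f_1(u)-f_1(z)$ has variance $2-2\Gamma(z\cdot u)\ge cr^2$. Using only the two points $u$ and $z$, we find

$$\Theta(f)\ge\mathbb E_{f_1}\max\big(0,\ \varepsilon(f_1(u)-f_1(z))-4\kappa r^2\big)\ge c\kappa r^2.$$

Together with (15), this gives $\mathbb P(A_r)\le C\kappa\sqrt{\log t}$, uniformly in $r$.

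Discard the events $A_r$ with $r=2^{-j}\ge1/(2t)$. Also discard the event that $A_{2^{-j}}$ holds for all large $j$. By Fatou's lemma, its probability obeys the same bound. The total probability discarded is at most $C\kappa\log^{3/2}t$.

If $\Delta(z,u)\ge1/t$, choose a dyadic $r$ with $r\le\Delta(z,u)<2r$. Then $f(z)-f(u)\ge\kappa\Delta(z,u)^2$. For smaller $\Delta$, the first inequality in (iii) is automatic.

Finally, let $d\ge1$ and assume (ii). The limit inferior in (iii) is half the least eigenvalue of the Hessian of $f|_S$ at $u$. If it were less than $\kappa t$, a curve in $S$ tangent to the corresponding eigenvector would show that $A_r$ holds for all small $r$. We have excluded this. □

## 3. CONVERGENCE ANALYSIS

We now apply (6) and (7) to problem (8). Fix operators, independent of $G$, that encode feasibility in terms of $Y=L(vv^T)$, and let $\psi_0(Y)$ be their penalty. The operators $\mathcal A$ and $\mathcal C_j$ for (8) are obtained by substituting $Y=W^{-1/2}XW^{-1/2}$. The objective of (6) is then

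$$\langle\mu W,Y\rangle+\psi_0(Y).$$

We combine Theorem 2 with two known principles. Generic linear perturbations give quadratic growth [9], and quadratic growth gives linear convergence [10]. We include the short arguments.

Call $U\succ0$ *regular* if there is $Y_U\succeq0$ with the following property. On each bounded subset of the positive semidefinite cone, $\langle U,Y\rangle+\psi_0(Y)$ exceeds its minimum over the cone by at least $\eta\|Y-Y_U\|_F^2$, for some $\eta>0$. The minimum is attained by coercivity, so $Y_U$ is then the unique minimizer.

**Lemma 4** *For almost every $W\succ0$, the matrix $\mu W$ is regular for all but finitely many $\mu>0$.*

**Proof.** The function $V(U)=\min_{Y\succeq0}(\langle U,Y\rangle+\psi_0(Y))$ is finite and concave on $U\succ0$. By Alexandrov's theorem, it has a second-order expansion at almost every $U$. At such a point, with $Y_U=\nabla V(U)$, we have for small $E$ and all $Y\succeq0$

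$$\langle U,Y\rangle+\psi_0(Y)\ge V(U-E)+\langle E,Y\rangle\ge V(U)+\langle E,Y-Y_U\rangle-C_U\|E\|_F^2.$$

Taking $E$ to be a small multiple of $Y-Y_U$ shows that $U$ is regular.

By Fubini's theorem, for almost every $W$ the exceptional values of $\mu$ form a null set. This set is semialgebraic by the Tarski–Seidenberg theorem, so it is finite. □

**Theorem 3** *Suppose $K\ne\emptyset$, and form (6) and (7) from problem (8). With probability at least $1-Ct^{-c}$, where $C,c>0$ depend only on the system, the conclusion of Theorem 2 and the following statements hold.*

*(a) For all but finitely many $\mu>0$, problem (6) has a unique minimizer $X_\mu$. For these $\mu$, every $\tau\in(0,2/\ell)$ and every $X^0\succeq0$, there is $q<1$ such that*
$$\|X^k-X_\mu\|_F\le q^k\|X^0-X_\mu\|_F\qquad(k\geq0).$$

*(b) There are $C',\gamma>0$, which may also depend on $t$ and $W$, such that $\|X_\mu-X^*\|_F\le C'\mu^\gamma$. Here $X^*$ is the rank-one matrix of Theorem 2.*

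**Proof.** The matrix $W$ has a density, so we may assume the conclusions of both Theorem 2 and Lemma 4. Let $\mu W$ be regular. Uniqueness and quadratic growth survive the invertible change of variables from $Y$ to $X$.

The function $\psi$ is convex, and its gradient is $\ell$-Lipschitz. For $0<\tau<2/\ell$, the projected gradient map (7) is therefore averaged [4]. This gives $c_1>0$ with

$$\|X^{k+1}-X_\mu\|_F^2\le\|X^k-X_\mu\|_F^2-c_1\|X^{k+1}-X^k\|_F^2. \tag{18}$$

In particular, the iterates are bounded. The matrix

$$\tau^{-1}(X^k-X^{k+1})+\nabla\psi(X^{k+1})-\nabla\psi(X^k)$$

is a subgradient at $X^{k+1}$ of the objective of (6), extended by $+\infty$ outside the cone. Convexity and quadratic growth give, for some $\eta>0$,

$$\eta\|X^{k+1}-X_\mu\|_F\le(\tau^{-1}+\ell)\|X^{k+1}-X^k\|_F.$$

Substituting this into (18) proves (a).

Comparing $X_\mu$ with $X^*$ in (6) gives $\operatorname{tr}X_\mu\le\operatorname{tr}X^*$ and $\psi(X_\mu)\le\mu\operatorname{tr}X^*$. By Theorem 2, $X^*$ is the only zero of $\psi$ on the compact set $\{X\succeq0:\operatorname{tr}X\le\operatorname{tr}X^*\}$. The Łojasiewicz inequality bounds $\|X-X^*\|_F$ on this set by a constant times a positive power of $\psi(X)$. This proves (b). □

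## 4. ALGORITHM AND EXAMPLE

### 4.1 Algorithm

The following is a randomized variant of the algorithm MMCRSolver of [18].

**Algorithm** *RandomizedMMCR*

**Input:** A system (1), (2) with $K\ne\emptyset$.

**Output:** A point of $K$.

1. Form the lifted system, and let $t$ be half its largest degree, rounded up.
2. Draw a new independent $G$ and form $W$. If $W$ is not positive definite, go to step 5.
3. Solve (8).
4. If the solution has rank one and $u=(L(z_0),\dots,L(z_n))$ differs from $e$, return $\pi(u)$.
5. Increase $t$ by one and go to step 2.

Theorem 3 justifies approximating step 3 by iteration (7) with small $\mu$. The next statement concerns exact solutions of (8).

**Corollary 1** *Every output lies in $K$. The probability that the algorithm goes beyond order $t$ is at most $C^t(t!)^{-c}$, so it stops almost surely. If it is continued through all orders, then almost surely the closure of its outputs contains every point at which $K$ has local dimension $\dim K$.*

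**Proof.** A feasible functional of rank one is evaluation at a point of $S$. This gives the first claim. The second follows from Theorem 2 and independence.

For the third, let $d\ge1$, and let $U$ be an open set meeting $S\setminus B$. Choose test points as in Section 2.4, in a compact piece of $U\cap(S\setminus B)$. Choose also an $r_t$-net of $S\setminus U$ with at most $t^{d/2+o(1)}$ points.

Fix a small $\epsilon>0$ and put $a=\sqrt{(d+\epsilon)\log t}$. At each test point, $f_0\le-a$ with probability $t^{-(d+\epsilon)/2+o(1)}$. Two test points, or a test point and a net point, give values with correlation $o(1)$. Considering their sum shows that both values are at most $-a+3$ with probability at most $t^{-d-\epsilon+o(1)}$.

By Bonferroni's inequality, with probability at least $t^{-\epsilon/2-o(1)}$ some test point has $f_0\le-a$ while every net point has $f_0>-a+3$. Under (16), all minimizers of $f$ then lie in $U$. For small $\epsilon$, this probability dominates the failure probability in Section 2.4 and is not summable in $t$. By the second Borel–Cantelli lemma, almost surely some output comes from $U$. Let $U$ range over a countable base, and recall that $\dim B<d$.

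If $d=0$, the values of $f$ on $S\setminus\{e\}$ tend in law to independent standard Gaussians. Each point of $K$ is thus returned with probability tending to $1/|K|$, and the same lemma applies. □

### 4.2 A singular cubic

Consider the single equation

$$g=x_2^2-x_1^2(x_1-1)=0.$$

Its real solutions are the origin and a branch contained in $x_1\ge1$. The polynomial $g$ is irreducible and changes sign, so it generates the vanishing ideal of $K$ [5, §4.5]. Thus every polynomial vanishing on $K$ has zero gradient at the isolated point. This remains true after a translation. It also holds after lifting, for gradients tangent to $\Omega$.

We use a tangent space obstruction of the kind found by Gouveia and Netzer [12]. Let $a$ be the isolated point, and suppose that an objective $\theta$ has $\nabla\theta(a)\ne0$. Put $\partial p=\nabla\theta(a)\cdot\nabla p(a)$. Let $\nu$ be a probability measure with finite moments whose support is the whole solution set.

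Since $\int p^2d\nu=0$ implies $\partial p=0$, there is $A$ with $(\partial p)^2\le A\int p^2d\nu$ for all $p$ of degree at most $t$. The functional

$$L_\varepsilon(p)=\frac{p(a)-\varepsilon\,\partial p+A\varepsilon^2\int p\,d\nu}{1+A\varepsilon^2}$$

is therefore nonnegative on squares, and it vanishes on multiples of the equations. For small $\varepsilon>0$ we have $L_\varepsilon(\theta)<\theta(a)$. So evaluation at $a$ is not optimal.

**Example 1** *Translate the cubic so that its isolated point is any $a$ with $0<|a|\le0.1$. Then, at every order $t\ge2$, no minimizer of the unmodified problem (5) satisfies (4).*

The objective is $L(\theta)$ with $\theta=\sum_{|\alpha|\le t}x^{2\alpha}$. We have $\theta(a)<1.03$, while $\theta\ge1.81$ on the branch. Also $a\cdot\nabla\theta(a)>0$. Hence the optimal value of (5) is less than $\min_K\theta$.

It remains to show that (4) forces $L(\theta)\ge\min_K\theta$. Let $\nu'$ be the measure on $K$ given by (4). The case $k=t$ is immediate, so let $k<t$. Each monomial of degree $k$ differs from a polynomial of lower degree by an element of $\ker M_k(y)$. By repeated use of Cauchy–Schwarz, $L$ vanishes on the multiples of these kernel elements up to degree $2t-1$. By induction on the degree, $L$ agrees with $\nu'$ up to degree $2t-1$.

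For $|\alpha|=t$, choose $p$ of degree less than $k$ that equals $x^\alpha$ on the support of $\nu'$. Then

$$L(x^{2\alpha})\ge L(2x^\alpha p-p^2)=\int x^{2\alpha}d\nu'.$$

Thus $L(\theta)\ge\int\theta\,d\nu'\ge\min_K\theta$, as required.

**Example 2** *For the same cubic and all large $t$, with probability at least $t^{-C}$ no feasible functional of rank one minimizes $L(f)$. Hence the failure probability in Theorem 2 cannot in general decay faster than polynomially.*

Let $u_0$ be the lifted isolated point, and write

$$f_0(z)=\Gamma(z\cdot u_0)f_0(u_0)+\tilde f(z).$$

The field $\tilde f$ is independent of $f_0(u_0)$. By (15), we have $\|\tilde f\|\le A_t:=C\sqrt{\log t}$ with probability at least $1/2$. Independently, $f_0(u_0)\le-2A_t-2$ with probability at least $t^{-C}$.

For large $t$, we have $0\le\Gamma(z\cdot u_0)\le1/2$ on $S\setminus\{u_0\}$. When both events occur, every $z$ in that set satisfies

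$$f(z)\ge\tfrac12f_0(u_0)-A_t\ge f_0(u_0)+1>f(u_0).$$

So evaluation at $u_0$ is the best feasible functional of rank one. The tangential gradient of $f$ at $u_0$ is almost surely nonzero, and the obstruction above then shows that this functional is not optimal.
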